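# Convergence of Large Coalitions in Multi-Agent Systems: A Sharp Threshold for Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letting groups of up to $k$ agents choose their actions jointly improves the equilibria of a multi-agent system. We ask how many group revisions it takes to reach an exact $k$-strong Nash equilibrium when $k$ is a fixed fraction $\alpha$ of the $n$ agents and each agent has at most $m$ actions, with $m$ fixed. If $\alpha>1-1/m$, a constant number of well-chosen revisions suffices in every common-interest game. If $\alpha<1-1/m$, then for every fixed nonlinear welfare or utility rule there are resource allocation games of polynomial size in which, from some start, every sequence of group improvements needs $2^{\Omega(n)}$ revisions. For covering games with $m$ prime, the exponent is at least the Gilbert–Varshamov rate and at most the best rate of an error-correcting code. When groups of size $k$ are drawn at random, the threshold disappears: for every $\alpha<1$, the worst-case expected number of revisions lies between $m^{(n-k)/2-o(n)}$ and $3m^{n-k}$. Finally, we give covering games whose $k$-strong equilibria are all optimal, yet whose efficiency from a bad start stays near the worst-case $k$-strong price of anarchy for exponentially many revisions.

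## I. Introduction

Robot teams, sensor networks and computing clusters are often too large to steer from one place, so their components are left to improve a shared objective on their own. Ferguson, Paccagnan, Pradelski and Marden [1] study a middle course in which any group of at most $k$ of the $n$ agents may revise its actions jointly. The resting points are the *$k$-strong Nash equilibria*, and [1] computes their worst-case efficiency, the *$k$-strong price of anarchy*, in resource allocation games. For covering games this efficiency is

$$\sigma=\frac{n-1}{2n-k-1},$$

a ratio that goes back to Filmus and Ward [3]. It tends to the non-collaborative value $1/2$ whenever $k=o(n)$, so a lasting gain requires coalitions that hold a constant fraction of the agents.

This guarantee does not say how long the agents need to settle. The proof of Proposition 1 in [1] bounds convergence by $m^n$ rounds when each agent has $m$ actions, and that paper leaves the cost of convergence to future work. One might hope that coalitions containing 40% of the system settle after a few revisions. We address two questions:

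(i) How large must coalitions be for an equilibrium to lie within a few revisions of every starting point?

(ii) How does the answer depend on the utility design and on the way coalitions are selected?

The sequel [2] gives an upper bound on the welfare evaluations made by round-robin dynamics, together with guarantees on transient welfare. The available lower bounds come from local search. For $k=1$, every improving sequence from a suitable start can be exponentially long [4], even in very sparse instances [5], [6]. Papp [7] proves this for quadratic objectives and each fixed $k$ by making $k$ copies of every variable, and the long paths of [8] are in a similar spirit. Copying leaves only $n/k$ independent variables, so it gives a constant bound when $k$ is proportional to $n$. For that regime, we know of no earlier superpolynomial bound on all improving sequences in games of polynomial size.

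Long paths whose distant parts stay far apart are familiar from circuit codes [9], from Rubinstein's embedding of paths by error-correcting codes [10], and from robust Gray codes [11]. Our task is to keep the parts apart up to the largest possible distance, using an objective assembled from polynomially many resources. With $k=\lfloor\alpha n\rfloor$ and $m$ fixed, we obtain the following.

**Theorem 1 (Threshold):** For every nonlinear rule, the worst-case number of revisions needed is bounded if $\alpha>1-1/m$ and exponential if $\alpha<1-1/m$.

**Theorem 2 (Rate):** Below the threshold, covering games with $m$ prime attain the Gilbert–Varshamov exponent.

**Theorem 3 (Random coalitions):** Randomly drawn coalitions can need $m^{(n-k)/2-o(n)}$ revisions, on either side of the threshold.

**Theorem 4 (Efficiency):** In covering games with $2m$ actions and $\alpha<1-1/m$, exceeding efficiency $\sigma+n^{-2}$ can take exponentially many revisions even when every $k$-strong equilibrium is optimal.

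## II. Decision-Making Model

We begin with arbitrary common-interest games. Throughout, $m\ge2$ and $\alpha\in(0,1)$ are fixed, $k=\lfloor\alpha n\rfloor$, and $n$ is large. Asymptotic notation may depend on $m$ and $\alpha$. We write $[n]=\{1,\dots,n\}$, let $d(\cdot,\cdot)$ be Hamming distance, and set

$$\theta=1-\frac1m,\qquad V=\sum_{j=0}^k\binom nj(m-1)^j .$$

Let $A_m(n,d)$ be the largest size of a subset of $[m]^n$ whose pairwise distances are at least $d$. The Singleton and Plotkin bounds [15] state that

$$A_m(n,k+1)\le m^{n-k},\qquad A_m(n,d)\le\frac{d}{d-\theta n}\quad\text{if }d>\theta n. \tag{1}$$

For $\alpha<\theta$ we also have $V=m^{(H_m(\alpha)+o(1))n}$, where

$$H_m(\alpha)=\alpha\log_m(m-1)-\alpha\log_m\alpha-(1-\alpha)\log_m(1-\alpha)\in(0,1).$$

### A. Collaborative Decision-Making

Agent $i\in[n]$ has an action set $\mathcal A_i$ with $|\mathcal A_i|\le m$. All agents share an objective $U$ on $\mathcal A=\prod_i\mathcal A_i$. As in [1], $\mathcal C_k$ and $\mathcal C_{[k]}$ denote the groups of exactly $k$ agents and of between $1$ and $k$ agents. A group $\Gamma$ *best responds* by maximizing $U(\cdot,a_{-\Gamma})$, keeping its current action if that is already a maximizer. We consider three ways to select groups.

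- The *steepest* dynamics select a group whose best response raises $U$ the most.
- The *round-robin* dynamics give each group in $\mathcal C_{[k]}$ one turn per round, in a fixed order.
- The *asynchronous* dynamics draw a group from $\mathcal C_k$ independently and uniformly at each step.

### B. Strong Nash Equilibria

A *revision* is a move from $a$ to $a'$ with $d(a,a')\le k$ and $U(a')>U(a)$. A joint action that admits no revision is a $k$-strong Nash equilibrium, which we shorten to *equilibrium*.

**Definition 1.** The *convergence time* from $a$ is the least number of revisions that lead from $a$ to an equilibrium.

This measure charges nothing for finding a revision. A lower bound on it therefore applies to all dynamics that move by group improvements, however much computation they use. We first record upper bounds.

**Proposition 1.** *In every common-interest game with at most $m$ actions per agent, and from every start:*

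*(a) the steepest dynamics reach an equilibrium in fewer than $2A_m(n,k+1)$ revisions;*

*(b) the round-robin dynamics reach one within $m^{n-k}$ rounds;*

*(c) the asynchronous dynamics make fewer than $3m^{n-k}$ revisions in expectation.*

All proofs are in the appendix. Parts (a) and (b) are elementary, and (c) is a second-moment argument. Part (c) does not count steps at which the drawn group stays put.

### C. Summary of Contributions

Our main work is to show how little Proposition 1 can be improved in resource allocation games. We make the joint action encode the reading of a clock. A small group can always advance the clock, but skipping ahead requires more than $k$ agents. Table I shows the outcome for two actions.

| $\alpha$ | 0.1 | 0.25 | 0.4 | 0.6 | 0.75 |
|---|---|---|---|---|---|
| Best selection | $\ge2^{0.53n}$ | $\ge2^{0.18n}$ | $\ge2^{0.02n}$ | $\le11$ | $\le5$ |
| Random selection | $\ge2^{0.53n}$ | $\ge2^{0.37n}$ | $\ge2^{0.29n}$ | $\ge2^{0.19n}$ | $\ge2^{0.12n}$ |

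*Table I. Worst-case number of revisions in covering games with $m=2$ and $n$ large.*

The first clock uses Chinese remainder codes [12] and the random primes of Karp and Rabin [13]. The second uses Gallager's sparse parity checks [14]. As in [11], it lists codewords so that successive differences come from a short list, and it stores the index of the current difference. Both constructions are probabilistic and use resource values with $O(n)$ bits. The lower bounds concern exact equilibria.

## III. Resource Allocation Problems

### A. Definition

Each resource $r\in\mathcal R$ has a value $v_r\ge0$, each action is a subset of $\mathcal R$, and the load $|a|_r$ is the number of agents using $r$. Given a welfare rule $w$ and a utility rule $u$, both zero at zero, the welfare and the agents' objective are

$$W(a)=\sum_r v_r\,w(|a|_r),\qquad U(a)=\sum_r v_r\,u(|a|_r).$$

Without utility design, $u=w$. A *covering game* has $u(y)=w(y)=\mathbb 1[y>0]$.

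Call $u$ *nonlinear* if $u(y+2)-2u(y+1)+u(y)\ne0$ for some integer $0\le y\le\sqrt n$. The rule may depend on $n$ and $k$. Every fixed rule other than $u(y)=cy$ is nonlinear once $n$ is large.

Let $T_k(n,m,u)$ be the largest convergence time over all starts and all resource allocation games with rule $u$, $n$ agents and at most $m$ actions per agent.

### B. Convergence Time

**Theorem 1.** *Let $u$ be nonlinear.*

*(a) If $\alpha>\theta$, then $T_k(n,m,u)<2\alpha/(\alpha-\theta)$. If $\alpha=\theta$, then $T_k(n,m,u)<2mn$.*

*(b) If $\alpha<\theta$, then*

$$T_k(n,m,u)\ \ge\ m^{-o(n)}\max\left\{\sqrt{\frac{m^n}{V}},\ \frac{m^n}{2^kV}\right\}=2^{\Omega(n)}. \tag{2}$$

*The games in (b) have $O(n^2)$ resources with $O(n)$-bit integer values. Each load depends on at most two agents' choices, and every equilibrium maximizes $U$.*

The objective in the proof is $-(F-F^\star)^2$, where the clock reading $F$ is a sum of one term per agent. This objective has only pairwise interactions, which any nonlinear rule can express.

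Nonlinearity cannot simply be dropped. Under $u(y)=cy$ the agents do not interact, and $\lceil n/k\rceil$ revisions suffice. No other fixed utility design moves the threshold.

For $m=2$ and the covering rule, the games are weighted Max-2-SAT instances. Local search that flips up to $\alpha n$ variables can therefore need exponentially many steps under every pivot rule exactly when $\alpha<1/2$.

Since $V\le2^nm^k$, the bound (2) is at least $m^{n-k}/4^n$ for large $n$. A round has at most $2^n$ turns. For $\alpha<\theta$, the $m^n$ rounds of [1] can thus be reduced to $m^{n-k}$, but not below $m^{n-k}/8^n$. In particular, all three bounds of Proposition 1 have the correct base-$m$ exponent, $1-\alpha$, in the limit of large $m$.

Covering games allow a sharper bound.

**Theorem 2.** *Let $m$ be prime and $\alpha<\theta$. There is a covering game with $n^{O(1)}$ resources, $m$ actions per agent, and a start whose convergence time is at least*

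$$\frac{m^n}{n^{O(1)}\,V}=m^{(1-H_m(\alpha)-o(1))n}.$$

The exponent $1-H_m(\alpha)$ is the Gilbert–Varshamov rate. By Proposition 1(a), any family of common-interest games with a larger exponent would yield codes that beat this rate. Moreover, a steepest step that scans its whole neighborhood makes $V$ evaluations. In these games the total work is then $m^n/n^{O(1)}$ or more, which saves at most a polynomial factor over exhaustive search.

### C. Asynchronous Dynamics

Above the threshold, an equilibrium is always a few revisions away. Randomly drawn groups can nevertheless take a much longer route.

**Theorem 3.** *Let $u$ be nonlinear and let $\alpha\in(0,1)$ be arbitrary. There is a game with the properties listed after (2), and a start, from which the asynchronous dynamics make at least $m^{(n-k)/2-o(n)}$ revisions with probability at least $1-1/n$. The same holds when groups are drawn uniformly from $\mathcal C_{[k]}$, as in [1].*

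For groups drawn from $\mathcal C_k$, this and Proposition 1(c) determine the exponent within a factor of two for every $m$ and $\alpha$.

### D. Strong Price of Anarchy

Slow convergence need not mean poor welfare. The coalitional smoothness argument of [2] shows that the guarantee $\sigma$ is approached quickly in covering games, and we recall why. Let $\Gamma$ be uniform on $\mathcal C_k$ and put $\gamma=(1-\frac kn)(1-\frac k{n-1})$. The joint action $(a^{\rm opt}_\Gamma,a_{-\Gamma})$ covers a resource with probability at least $k/n$ if $a^{\rm opt}$ covers it, at least $\gamma$ if $a$ covers it, and at least $k/n+\gamma$ if both do. The asynchronous dynamics therefore satisfy

$$\mathbb E\,W(a^{t+1})\ge\tfrac kn W(a^{\rm opt})+\gamma\,\mathbb E\,W(a^t),$$

and so $\mathbb E\,W(a^t)\ge(1-\gamma^t)\,\sigma W(a^{\rm opt})$.

One might expect a better transient guarantee in games whose own strong price of anarchy is better than $\sigma$. This fails even when it equals one.

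**Theorem 4.** *Let $\alpha<1-1/m$. There is a covering game with $O(n^2)$ resources and at most $2m$ actions per agent such that:*

*(a) every $k$-strong Nash equilibrium is optimal;*

*(b) from some start, every sequence of revisions keeps $W\le(\sigma+n^{-2})\,W(a^{\rm opt})$ for its first $2^{\Omega(n)}$ revisions.*

Any $\alpha<1$ is allowed by choosing $m>1/(1-\alpha)$.

## Conclusion

For every nonlinear rule, the worst-case convergence time falls from exponential to constant as the coalition fraction crosses $1-1/m$. Randomly drawn coalitions remain exponentially slow at every fixed fraction below one. The exact exponents for fixed $m$ are not determined here. For covering games with $m$ prime, the remaining gap is the one between the Gilbert–Varshamov rate and the best rate of a code. For the asynchronous dynamics it is at most a factor of two.

## Appendix

***Proof of Proposition 1:*** (a) Let $a^0,\dots,a^T$ be a steepest run. The state $a^{t+1}$ is best among those within distance $k$ of $a^t$. For $s\ge t+2$ we have $U(a^s)>U(a^{t+1})$, and hence $d(a^s,a^t)>k$. The even-indexed states thus give $\lfloor T/2\rfloor+1\le A_m(n,k+1)$.

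For the other two parts, put two joint actions in the same *$\Gamma$-class* if they agree outside $\Gamma$. There are at most $m^{n-|\Gamma|}$ classes, and a best response of $\Gamma$ moves to a maximizer of $U$ in the current class.

(b) Fix $\Gamma\in\mathcal C_k$ and let $a^j$ be the state after its turn in round $j$. If $a^j$ is not an equilibrium, some group revises before $\Gamma$'s next turn, so $U(a^{j+1})>U(a^j)$. Each $a^j$ maximizes $U$ in its class. Hence the states $a^1,a^2,\dots$, up to and including the first equilibrium, lie in distinct classes.

(c) Let $\mu(a)$ be the probability that the run ever visits $a$. Then $\bar\mu=\sum_a\mu(a)$ is one more than the expected number of revisions. Define

$$\phi(a)=\sum_{a':\,U(a')\le U(a)}\mu(a').$$

Along a run, $\phi$ never decreases and grows by at most $\bar\mu$ in total.

At the first step after the run arrives at $a$, the group $\Gamma$ is independent of the past. That step raises $\phi$ by at least the $\mu$-mass of the strictly better states in the $\Gamma$-class of $a$. Let $\Sigma_\Gamma$ be the sum of $\mu(a)\mu(a')$ over pairs in a common $\Gamma$-class with $U(a')>U(a)$. Summing over visited states and taking expectations gives $\mathbb E_\Gamma\Sigma_\Gamma\le\bar\mu$.

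A run visits at most one state with any given value of $U$, so each level set has $\mu$-mass at most one. Pairs with $U(a')=U(a)$ therefore contribute at most $\bar\mu$ to $\sum\mu(a)\mu(a')$. By Cauchy–Schwarz over the $\Gamma$-classes $Q$,

$$\frac{\bar\mu^2}{m^{n-k}}\le\sum_Q\mu(Q)^2\le2\Sigma_\Gamma+\bar\mu .$$

Averaging over $\Gamma$ gives $\bar\mu\le3m^{n-k}$. ∎

The next lemma turns objectives into games. We treat actions as labels. A private resource of value zero for each label makes distinct labels distinct subsets, and the counts below omit these $O(n)$ resources.

**Lemma 1.** *Let $f$ be a sum of $J$ integer-valued terms, each depending on at most $s$ agents with at most $m$ actions each.*

*(a) Some covering game with at most $Jm^s$ resources has $W=f+\mathrm{const}$.*

*(b) Suppose $s=2$, $u$ is nonlinear, and at least $\sqrt n$ further agents have a single action. Then some game with at most $6m^2J$ resources has $U=\lambda f+\mathrm{const}$ with $\lambda>0$, and each load depends on at most two agents' choices.*

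*The values are integers, at most twice the largest absolute value of a term.*

*Proof:* It suffices to treat one term $g$, with $\lambda$ independent of $g$.

(a) For each profile $y$ of the agents in the term, create a resource of value $\max g-g(y)$. Each such agent $i$ uses it in every action except $y_i$. The only uncovered resource is the one indexed by the profile being played, so these resources contribute $g+\mathrm{const}$.

(b) Choose $y_0\le\sqrt n$ with $\delta=u(y_0+2)-2u(y_0+1)+u(y_0)\ne0$, and let $y_0$ single-action agents use every resource created below. Let $\chi(a_i)$ and $\chi'(a_j)$ be $\pm1$-valued functions of two distinct agents' actions, possibly constant. Create two resources of value $v$, named $+1$ and $-1$. Agent $i$ uses resource $\chi(a_i)$, and agent $j$ uses resource $\chi'(a_j)$. The pair contributes $\frac12v\delta\chi\chi'+\mathrm{const}$, and replacing $\chi'$ by $-\chi'$ reverses the sign.

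The indicator of $(a_i,a_j)=y$ has the form $\frac14(1+\chi)(1+\chi')$, which is a constant plus three such products. Realize each with $v=|g(y)|$ and the sign of $g(y)$. Summing over $y$ gives $2|\delta|\,g+\mathrm{const}$. ∎

***Proof of Theorem 1:*** Part (a) follows from Proposition 1(a) and (1). For $\alpha>\theta$, use $k+1>\alpha n$ and the fact that $d/(d-\theta n)$ decreases in $d$. For $\alpha=\theta$, use $k+1\le n$ and $k+1-\theta n\ge1/m$. Part (b) takes four steps, of which the first three hold for every $\alpha\in(0,1)$.

*1) Building a clock:* Put

$$b=\lceil\sqrt n\,\rceil,\qquad L=\lfloor n/b\rfloor-3,\qquad \nu=Lb,\qquad q=m^b,$$

so that $L\le b$ and $n-4b<\nu\le n-3b$. The agents have four roles.

- There are $\nu$ *digit* agents, who choose $x\in\{0,\dots,m-1\}^\nu$. They form $L$ blocks of $b$ agents, and block $\ell$ spells an integer $X_\ell\in[0,q)$ in base $m$.
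- There are $L$ *flag* agents, who choose $z\in\{0,1\}^L$.
- There are $\lceil\log_m(mn+1)\rceil\le b$ *carry* agents, who spell an integer $Y\ge0$ in base $m$.
- The remaining agents, at least $b$ of them, have a single action.

Take distinct primes $p_1,\dots,p_L\in(q/2,q]$ with product $P$, and residues $\beta_\ell\ne0$ and $\gamma_\ell$ modulo $p_\ell$. Say that $(x,z)$ *displays* an integer $t$ if

$$X_\ell\equiv\beta_\ell(t+z_\ell)+\gamma_\ell\pmod{p_\ell}\qquad\text{for all }\ell\in[L]. \tag{3}$$

By the Chinese remainder theorem, (3) is equivalent to

$$t\equiv\sum_\ell e_\ell\big(\beta_\ell^{-1}(X_\ell-\gamma_\ell)-z_\ell\big)\pmod P,$$

where $e_\ell$ is $1$ modulo $p_\ell$ and $0$ modulo the other primes. The right side is affine in the digits and flags. Reducing its coefficients to $\{0,\dots,P-1\}$ gives an integer affine function $S(x,z)$ with $0\le S<mnP$. Define

$$t(a)=S(x,z)-PY,\qquad F(a)=(L+1)\,t(a)+\sum_\ell z_\ell .$$

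Then $(x,z)$ always displays $t(a)$, and $a$ is determined by $(x,z,t(a))$. Conversely, suppose $(x,z)$ displays some $t\in[-P,P)$. Then $Y=(S-t)/P$ is an integer in $[0,mn]$, so the carry agents can arrange $t(a)=t$.

Fix an integer $1\le M\le m^\nu/2^{L+2}$, so that $4M\le P$, and put $F^\star=(L+1)M$. Since $F$ is affine, $-(F-F^\star)^2$ is a sum of $O(n^2)$ pairwise terms with $O(n)$-bit integer values. Lemma 1(b) gives a game of the stated size in which raising $U$ means lowering $|F-F^\star|$.

*2) Advancing the clock:* We claim that whenever $F\ne F^\star$, some group of at most $3b\le k$ agents can lower $|F-F^\star|$. Write $t=t(a)$.

- If $t<-P$, then $Y\ge1$. Lowering $Y$ by one raises $F$ and leaves it negative.
- If $t\ge P$, then $F>2F^\star$. Resetting $Y$ so that $t\in[0,P)$ gives a smaller nonnegative $F$, which is closer to $F^\star$.
- Suppose $-P\le t<P$ and $F<F^\star$. If some $z_\ell=0$, set it to $1$ and replace $X_\ell$ by $(X_\ell+\beta_\ell)\bmod p_\ell$. The result still displays $t$. If all flags are $1$, set them all to $0$, and the result displays $t+1\le M$. In both cases, adjusting $Y$ makes $F$ rise by exactly one.
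- Suppose $-P\le t<P$ and $F>F^\star$. Lower a raised flag and subtract $\beta_\ell$ from its block, or raise all flags if none is raised. After adjusting $Y$, this lowers $F$ by exactly one.

So the equilibria are exactly the states with $F=F^\star$, and they maximize $U$.

Start from $z=0$, $X_\ell=\gamma_\ell$ and $t=0$, where $F=0$. Every state reached by revisions has $0\le F<2F^\star$, and hence $0\le t<2M$. An equilibrium has $t=M$. At least $M$ revisions are therefore needed, unless one of them changes $t$ by two or more.

*3) Counting shortcuts:* A *shortcut* is a tuple $(x,z,t,x',z',t')$ with $0\le t,t'<2M$ and $|t-t'|\ge2$, such that $(x,z)$ displays $t$ and $(x',z')$ displays $t'$.

Choose the parameters independently for each block. Take $p_\ell$ uniform among the primes in $(q/2,q]$, then $\beta_\ell$ and $\gamma_\ell$ independent and uniform over their ranges. By the prime number theorem there are at least $q/(3\ln q)$ such primes, so the $p_\ell$ are distinct with probability $1-o(1)$. Shortcuts are defined by (3) whether or not the primes are distinct.

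A shortcut satisfies

$$X'_\ell-X_\ell\equiv\beta_\ell\Delta_\ell\pmod{p_\ell}\quad\text{for all }\ell,\qquad\text{where }\Delta_\ell=t'-t+z'_\ell-z_\ell . \tag{4}$$

Here $0<|\Delta_\ell|\le m^n$, so $\Delta_\ell$ has at most $n\ln m/\ln(q/2)$ prime factors above $q/2$. Thus $p_\ell$ divides $\Delta_\ell$ with probability $O(n/q)$. If it does not, at most one $\beta_\ell$ satisfies the congruence.

For a fixed tuple, (4) therefore holds with probability at most $(\kappa/q)^L$, where $1\le\kappa=O(n)$. Given $p_\ell$ and $\beta_\ell$, condition (3) also determines $\gamma_\ell$. The tuple is thus a shortcut with probability at most $(2\kappa/q^2)^L$.

Put $\Lambda=(8\kappa)^L=m^{o(n)}$. There are at most $4M^24^L$ choices of $(t,t',z,z')$, and $q^L=m^\nu$. Hence, for any fixed set $\mathcal P$ of pairs $(x,x')$,

$$\mathbb E\,\#\{\text{shortcuts with }(x,x')\in\mathcal P\}\le 4M^2\Lambda\,|\mathcal P|\,m^{-2\nu}. \tag{5}$$

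*4) Choosing the length:* We bound in two ways the probability that some shortcut has $d(x,x')\le k$.

First, there are at most $m^\nu V$ such pairs $(x,x')$. By (5), the probability is at most $4M^2\Lambda Vm^{-\nu}$.

Second, (4) depends only on $t'-t$, $z$, $z'$ and the integer vector $x'-x$. This vector has at most $k$ nonzero entries, each with $2(m-1)$ possible values, so there are at most $2^kV$ choices for it. The probability is therefore also at most $4M\Lambda2^kVm^{-\nu}$.

One of the two bounds is at most $1/4$ when

$$M=\left\lfloor\max\left\{\frac14\sqrt{\frac{m^\nu}{\Lambda V}},\ \frac{m^\nu}{16\,\Lambda\,2^kV}\right\}\right\rfloor .$$

For $\alpha<\theta$ and $n$ large, this $M$ lies in the range required in step 1. Some choice of parameters then has distinct primes and no shortcut with $d(x,x')\le k$. By step 2 the convergence time is at least $M$, which gives (2). ∎

***Proof of Theorem 2:*** We replace the arithmetic clock by a linear code over $\mathbb F_m$. Reserve $\lceil\log_m(2n^2)\rceil$ *control* agents. The other $\nu$ agents choose $x\in\mathbb F_m^\nu$. Put $J=\lceil\log_m(n^5V)\rceil=\Theta(n)$.

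*1) Choosing sparse checks:* Let $B$ be a $J\times\nu$ matrix with independent rows. Each row is the sum of $s=\lceil C\ln n\rceil$ independent uniform unit vectors, each multiplied by an independent uniform element of $\mathbb F_m$. If $e$ has $i\ge1$ nonzero entries, its product with a row is uniform unless all $s$ unit vectors miss those entries. Hence

$$\Pr[Be=0]=\Big(\tfrac1m+\theta(1-i/\nu)^s\Big)^J\le\exp\!\Big(-\tfrac J4\min\{1,is/\nu\}\Big).$$

Choose first a small constant $\delta>0$ and then a large constant $C$.

- The vectors with $i\le\nu/s$ contribute at most $\sum_{i\ge1}(m\nu)^i\exp(-isJ/(4\nu))=o(1)$ to the expected size of $\ker B$.
- Those with $\nu/s<i\le\delta\nu$ contribute at most $m^{(H_m(\delta)+o(1))\nu}\exp(-J/4)=o(1)$.
- Each *heavy* vector, meaning one with $i>\delta\nu$, has $\Pr[Be=0]\le m^{-J}(1+m\exp(-\delta s))^J\le2m^{-J}$.

In particular, with probability $1-o(1)$ every nonzero vector of $\ker B$ is heavy.

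*2) Laying a path:* Let $K=\dim\ker B\ge\nu-J$. As a function of $B$, choose a basis $g_1,\dots,g_K$ and coordinates $i_1,\dots,i_K$ on which this basis is the identity matrix. For $0\le t<m^K$ with base-$m$ digits $t_1,\dots,t_K$, least significant first, put $c(t)=\sum_jt_jg_j$. For $t<m^K-1$, let $j(t)$ be the first index with $t_j\ne m-1$. Since $m$ is prime, digits are field elements, and

$$c(t+1)=c(t)+h_{j(t)},\qquad\text{where } h_j=g_1+\dots+g_j .$$

Set $h_j=0$ for $K<j\le\nu$. Draw uniform waypoints $\omega_1,\dots,\omega_\nu\in\mathbb F_m^\nu$, independently of each other and of $B$. For $0\le\ell\le2\nu$ define

$$(\pi_{j,\ell})_i=\begin{cases}0,&\ell<i,\\ (\omega_j)_i,& i\le\ell<\nu+i,\\ (h_j)_i,&\ell\ge\nu+i.\end{cases}$$

This walk goes from $0$ to $h_j$ through $\omega_j$, one coordinate at a time.

The control agents encode a pair $(j,\ell)$. A state is *valid* if $j=j(t)$ and $x=c(t)+\pi_{j,\ell}$ for some $0\le t<m^K-1$ and $0\le\ell<2\nu$. Its reading is $F=2\nu t+\ell$. Valid states with consecutive readings differ in $O(\log n)$ agents.

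*3) Excluding shortcuts:* Fix $B$ and let $\ell'\le\ell$. Each coordinate of $\pi_{j,\ell}-\pi_{j,\ell'}$ is identically zero, or is uniform, or equals that of $h_j$. The first case requires $\ell-\ell'<\nu$, and the last requires $\ell-\ell'>\nu$. The vector

$$\pi_{j,\ell}-\pi_{j,\ell'}-\mathbb 1[\ell-\ell'>\nu]\,h_j$$

therefore has independent coordinates, each zero or uniform in a pattern determined by $(\ell,\ell')$. Its law does not depend on $B$.

For two different indices $j\ne j'$, apply this fact to each walk against its starting point $0$, and use the independence of the waypoints. For every pair of control values we obtain

$$\pi_{j,\ell}-\pi_{j',\ell'}=\epsilon h_j-\epsilon'h_{j'}+\xi,$$

where $\epsilon,\epsilon'\in\{0,1\}$ are determined by the pair and $\xi$ is independent of $B$. Valid states with these control values satisfy

$$x-x'=c(t+\epsilon)-c(t'+\epsilon')+\xi .$$

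If $|t-t'|\ge2$, the difference of codewords is a nonzero vector $e\in\ker B$.

There are at most $4n^4$ pairs of control values. For each, the expected number of heavy $e\in\ker B$ with $d(e+\xi,0)\le k$ is at most $2m^{-J}V\le2n^{-5}$. So with probability $1-o(1)$, any two valid states within distance $k$ have $|t-t'|\le1$. Fix such an outcome.

*4) Constructing the game:* Write $y=x-\pi_{j,\ell}$. A state is valid exactly when the control value is a legal pair with $j\le K$, each row of $B$ annihilates $y$, and

$$y_{i_1}=\dots=y_{i_{j-1}}=m-1\ne y_{i_j}.$$

These are $O(n)$ conditions, each involving $O(\log n)$ agents. Extend the reading to all states by $F=\ell+2\nu\sum_{j'=1}^Km^{j'-1}y_{i_{j'}}$, with digits read in $\{0,\dots,m-1\}$. For an illegal control value, set each summand to zero and count one violated condition. Then $0\le F<2\nu m^K$ everywhere.

Apply Lemma 1(a) to

$$f=F-2\nu m^K\cdot\#\{\text{violated conditions}\}.$$

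The resulting covering game has $n^{O(1)}$ resources. Invalid states have $f<0$, so revisions from the valid state with $F=0$ stay valid. No valid state with $t<m^K-2$ is an equilibrium, and each revision raises $t$ by at most one. The convergence time is at least $m^K-2\ge m^n/(n^{O(1)}V)$. ∎

***Proof of Theorem 3:*** Use the clock and notation from steps 1–3 of the proof of Theorem 1.

Under either sampling law, $|\Gamma|\ge k/2$ with probability at least $1/2$, because $\binom n{k-j}\ge\binom nj$ for $j\le k/2$. So $\Gamma$ contains any given set of at most $3b$ agents with probability at least

$$\rho=\frac12\left(\frac{k/2-3b}{n}\right)^{3b}=m^{-o(n)}.$$

By step 2, each draw at a non-equilibrium state produces a revision with probability at least $\rho$. Set

$$M=\left\lfloor\sqrt{\rho\,m^{\nu-k}/(8n\Lambda)}\right\rfloor=m^{(n-k)/2-o(n)}.$$

Let $Z$ be the average over $\Gamma$ of the number of shortcuts whose $x$ and $x'$ agree outside $\Gamma$. Each $\Gamma$ allows at most $m^{\nu+k}$ pairs $(x,x')$, so (5) gives $\mathbb EZ\le\rho/(2n)$. By Markov's inequality, some choice of parameters has distinct primes and $Z\le\rho/n$. Fix it.

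Write $Z=\sum_aZ_a$ according to the state $a$ at which a shortcut begins. One draw at $a$ results in a shortcut with probability at most $Z_a$. The run therefore leaves $a$ by a shortcut with probability at most $Z_a/\rho$, and it never returns to $a$. The probability that it ever takes a shortcut is thus at most $Z/\rho\le1/n$. Otherwise, starting from $F=0$, it makes at least $M$ revisions. ∎

***Proof of Theorem 4:*** We attach the clock to a game of efficiency $\sigma$, so that the bad equilibrium of that game becomes unstable only when the clock runs out.

*1) Constructing the game:* Take the clock from step 4 of the proof of Theorem 1, so that $M=2^{\Omega(n)}$. Give one single-action agent a bit $\tau$. Give every agent $i$ a further bit $o_i$, which it chooses alongside its other action. Each agent now has at most $2m$ actions. Put $j=\sum_io_i$.

For each ordered pair $i\ne i'$, create a resource of value $1$, used by $i$ when $o_i=0$ and by $i'$ when $o_{i'}=1$. For each $i$, create a resource of value $n-k$, used by $i$ when $o_i=1$. These resources contribute

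$$W_0=n(n-1)-j(n-j)+(n-k)j=n(n-1)+j(j-k).$$

Put $E=(F-F^\star)^2$ and $E_0=(F^\star)^2$, and define

$$g=-E-E_0\,j+\tau\,(1+2E_0\,j-3nE_0E).$$

This is a sum of $O(n^2)$ terms, each depending on at most three agents. Realize it by Lemma 1(a), and scale the new resources so that their total value is less than $1$. Since $W_0$ is an integer, $W$ ranks states first by $W_0$ and then by $g$.

*2) Identifying the equilibria:* If $0<j<k$, resetting all bits $o_i$ to zero raises $W_0$. If $k\le j<n$, setting one more bit raises $W_0$. So every equilibrium has $j\in\{0,n\}$.

If $E>0$, a move of the clock lowers $E$ and raises $g$. If $E=0$ and $\tau=0$, setting $\tau=1$ raises $g$. If $E=0$, $\tau=1$ and $j=0$, setting $k$ bits leaves $W_0$ unchanged and raises $g$ by $E_0k$.

Every equilibrium therefore has $j=n$, $E=0$ and $\tau=1$, so all equilibria have the same welfare. An optimum is an equilibrium, which proves (a).

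*3) Following the dynamics:* Start from $F=0$, $\tau=0$ and $j=0$, where $g=-E_0$. Consider any state with

$$j=0,\qquad \tau=0,\qquad g\ge-E_0,\qquad 0\le t\le M-2,$$

and any revision from it, whose result we mark by primes. Since $j'\le k$, we have $W_0'\le W_0$, and so $g'>g\ge-E_0$.

If $E'=0$, then $t'=M$ and the revision is a shortcut with $d(x,x')\le k$, which is impossible. Hence $E'\ge1$. If $\tau'=1$, then $g'\le E_0j'-3nE_0<-E_0$, which is also impossible. Hence $\tau'=0$ and $g'=-E'-E_0j'>-E_0$. This forces $j'=0$ and $E'<E_0$. It follows that $0\le t'<2M$, and the absence of shortcuts gives $t'\le t+1$.

By induction, $j=0$ throughout the first $M-1$ revisions. During that time,

$$\frac{W}{W(a^{\rm opt})}\le\frac{n(n-1)+1}{n(2n-k-1)}\le\sigma+\frac1{n^2},$$

which proves (b). ∎
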